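\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dynamical systems method for linear ill-posed problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{Key words: ill-posed problems, dynamical systems method (DSM), Landweber iteration, discrepancy principle, finite-dimensional decompositions.}
We determine the separable complex Banach spaces $X$ in which every linear equation with a closed, densely defined, injective operator can be solved by a linear dynamical systems method (DSM) of a given type. A stationary DSM, or a preconditioned Landweber iteration, always exists if and only if $X$ is quasi-reflexive and has a finite-dimensional decomposition. A DSM driven by a bounded group with scalar damping always exists if and only if $X$ is reflexive and has an unconditional such decomposition. For an infinite-dimensional separable data space $Y$, every bounded injective $A:X\to Y$ admits a linear method obeying the discrepancy principle, with any root of the discrepancy equation allowed, if and only if $X$ and $Y$ are isomorphic to Hilbert spaces. Equations in $C(\Omega)$ and $L^1$ and the backward heat equation in $L^p$ are also studied.
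\end{abstract}

\section{Introduction}\label{S:1}

The starting point of this paper is Ramm's paper \cite{R}. There the DSM is formulated in a Banach space, and several linear versions of it are justified in a Hilbert space. We find out how far each version extends.

We study the equation
\begin{equation}\label{e1.1} Au=f. \end{equation}
Throughout, Banach spaces are complex, and $X$ is separable and infinite-dimensional. The operator $A$ acts from $X$ into a Banach space $Y$ and is \emph{admissible}, that is, linear, closed, densely defined and injective. We assume that $f=Ay$. Noisy data $f_\delta$ satisfy $\|f_\delta-f\|\le\delta$.

In Hilbert spaces one multiplies \eqref{e1.1} by $A^*$ and uses the spectral theorem. In Banach spaces $A^*$ cannot be applied to $f$, so a substitute is needed. Call a bounded linear operator $M:Y\to X$ a \emph{preconditioner} if $MA$ extends to a bounded operator on $X$. This extension is denoted by $B$. We consider the stationary DSM and the corresponding iteration,
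\begin{gather}
\dot u=-(Bu-Mf),\qquad u(0)=u_0,\label{e1.2}\\
u_{n+1}=u_n-(Bu_n-Mf),\label{e1.3}
\end{gather}
the oscillatory DSM with a damping parameter $a>0$,
\begin{equation}\label{e1.4} \dot u=i(Bu-Mf)-au,\qquad u(0)=0, \end{equation}
and the time-dependent DSM
\begin{equation}\label{e1.5} \dot u=-u+R(t)f,\qquad u(0)=u_0, \end{equation}
where $R(t):Y\to X$ is a norm-continuous family of bounded linear operators. Method \eqref{e1.2}, \eqref{e1.3} or \eqref{e1.5} is called \emph{justified} if it converges to $y$ for all $y\in D(A)$ and all $u_0\in X$.

In Hilbert spaces, \eqref{e1.3} with $M=A^*$ is Landweber's iteration, and with $M=(A^*A+aI)^{-1}A^*$ it is the process of \cite[Section 7]{R}. For \eqref{e1.2} see \cite{HR}. Versions \eqref{e1.4} and \eqref{e1.5} are modelled on \cite[Sections 2--4]{R}.

Earlier work in Banach spaces follows three lines. In the first, going back to Bakushinskii \cite{B}, the methods are linear, but $X=Y$ and $A$ is assumed to satisfy a resolvent estimate. Discrepancy principles under such assumptions are given in \cite{PH}. In the second, $A$ is general, but the methods use duality maps or convex penalties and are nonlinear \cite{SLS}, \cite{JW}; see also \cite{MH}.

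The third line asks whether a regularizer exists at all. Vinokurov, Petunin and Plichko \cite{VPP} answered this in terms of the range of $A^*$; see the survey \cite{O}. Linear and finite-rank regularizers were studied in \cite{VP}, \cite{MP}, \cite{Me}. This is the work closest to ours. Its regularizers are unrestricted families of operators, which corresponds to \eqref{e1.5}. In \eqref{e1.2}--\eqref{e1.4} a single operator has to generate the whole method.

Our main results are as follows.
\begin{enumerate}
\item Every admissible equation in $X$ can be solved by \eqref{e1.2}, or by \eqref{e1.3}, if and only if $X$ is quasi-reflexive and has a finite-dimensional decomposition (Theorem \ref{T:1}).
\item Every admissible equation can be solved by \eqref{e1.4}, with $e^{itB}$ a bounded group, if and only if $X$ is reflexive and has an unconditional finite-dimensional decomposition (Theorem \ref{T:2}).
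\item Let $Y$ be separable and infinite-dimensional. Every bounded injective $A:X\to Y$ has a linear method obeying the discrepancy principle, with any root of the discrepancy equation allowed, if and only if $X$ and $Y$ are isomorphic to Hilbert spaces (Theorem \ref{T:6}).
\end{enumerate}

Thus, for injective equations in $L^p(0,1)$, $1<p<\infty$, $p\ne2$, stable convergence needs neither a resolvent estimate nor nonlinearity. It is the discrepancy principle that cannot always be had with a linear method. In dimension $d\ge2$ this already happens for the backward heat equation (Theorem \ref{T:7}). The spaces $C(\Omega)$ and $L^1$ are treated in Section \ref{S:4}. Our preconditioners depend on $A$, and no rates of convergence are claimed.

Let us fix the terminology. Convergence $T_n\to I$ of operators is strong convergence unless stated otherwise. A linear subspace $Z\subset X^*$, not necessarily closed, is \emph{total} if it separates points. It is \emph{norming} if, for some $c$,
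\begin{equation}\label{e1.6}
\|x\|\le c\sup\{|z(x)|:\ z\in Z,\ \|z\|\le1\},\qquad x\in X.
\end{equation}
We write $z\otimes x$ for the operator $v\mapsto z(v)x$, and $Z\otimes X$ for the span of these operators with $z\in Z$. This span is a left ideal of operators.

The space $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$. A \emph{finite-dimensional decomposition} (FDD) is a sequence of finite-rank projections $P_n\to I$ with $P_nP_m=P_{\min(n,m)}$. We put $P_0=0$ and $Q_n=P_n-P_{n-1}$. The FDD is \emph{unconditional} if the sums $\sum_{n\in J}Q_n$ over finite sets $J$ are uniformly bounded. Every Schauder basis gives an FDD.

The following known results will be used.
\begin{itemize}
\item[(F1)] If $X$ is not quasi-reflexive, then $X^*$ has a closed total subspace which is not norming \cite{DL}.
\item[(F2)] If $X^{**}$ is separable and has the approximation property, then there are finite-rank operators $W_n$ on $X$ with $W_n\to I$ and $W_n^*\to I$ (Grothendieck's theorem and local reflexivity; see \cite{C}).
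\item[(F3)] A space with an unconditional FDD which contains neither $c_0$ nor $\ell^1$ is reflexive \cite[1.c.13, 1.g.5]{LT2}.
\item[(F4)] If all finite-dimensional subspaces of a Banach space are ranges of uniformly bounded projections, then the space is isomorphic to a Hilbert space \cite{LT1}.
\end{itemize}

\section{Stationary DSM and iterative process}\label{S:2}

The solution of \eqref{e1.2} satisfies $u(t)-y=e^{-tB}(u_0-y)$. So \eqref{e1.2} is justified exactly when $e^{-tB}\to0$. Similarly, \eqref{e1.3} is justified exactly when $(I-B)^n\to0$. The second property implies the first, since $e^{-tB}=e^{-t}\sum_n t^n(I-B)^n/n!$.

\begin{theorem}\label{T:1}
The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $Y$ and every admissible $A$ there is a preconditioner for which both \eqref{e1.2} and \eqref{e1.3} are justified.
\item[(b)] For every compact injective $A:X\to\ell^2$ there is a preconditioner for which \eqref{e1.2} is justified.
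\item[(c)] $X$ is quasi-reflexive and has an FDD.
\end{itemize}
\end{theorem}

Here is the plan of the proof. To construct $M$, we find an FDD whose projections can be computed stably from the data. For the converse, we take an operator $A$ so close to finite rank that the dynamics has long pauses, whatever $M$ is. During a pause the resolvent of $B$ is close to a projection.

The first lemma adapts an argument of Johnson, Rosenthal and Zippin \cite{JRZ} to a prescribed space of functionals.

\begin{lemma}\label{L:1}
Let $Z\subset X^*$ be a linear subspace. Suppose there are finite-rank projections $\Pi_n\to I$ and bounded sequences $S_n,T_n\in Z\otimes X$ such that $S_n\to I$ and $\|T_n^*z-z\|\to0$ for $z\in Z$. Then $X$ has an FDD with $P_n\in Z\otimes X$.
\end{lemma}

\begin{proof}
Let $K=1+\sup_n\max(\|\Pi_n\|,\|S_n\|,\|T_n\|)$. Let $\pi$ be a projection onto a finite-dimensional subspace $E$. If $W_n\to I$, then $G_n=I+(W_n-I)\pi$ tends to $I$ in norm and coincides with $W_n$ on $E$. For $W_n=S_n$, the operator $G_n^{-1}S_n\in Z\otimes X$ is the identity on $E$. For $W_n=\Pi_n$, the operator $G_n^{-1}\Pi_nG_n$ is a finite-rank projection whose range contains $E$. Both have norm at most $K$ for large $n$.

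Let $(x_n)$ be dense in $X$, and suppose the projection $P_n\in Z\otimes X$ is already constructed. Since $\|P_n(I-T_m)\|\to0$ as $m\to\infty$, for large $m$ the operator $T=T_m+P_n(I-T_m)\in Z\otimes X$ satisfies $\|T\|\le K$ and $P_nT=P_n$. Choose a finite-rank projection $\Pi$ whose range $E$ contains $x_{n+1}$, $\Ran P_n$ and $\Ran T$. Then choose $S\in Z\otimes X$ equal to the identity on $E$. Both can be taken of norm at most $K$. Define $P_{n+1}$ by
\[ I-P_{n+1}=(I-T)(I-\Pi S). \]
Then $P_{n+1}\in Z\otimes X$ maps $X$ into $E$ and is the identity on $E$. Hence it is a projection, and $P_{n+1}P_n=P_n$. Also $P_nP_{n+1}=P_n$, because $P_n(I-T)=0$. Finally, $\|I-P_{n+1}\|\le(1+K)(1+K^2)$ and $P_nx_k=x_k$ for $k\le n$, so $P_n\to I$.
\end{proof}

\begin{lemma}\label{L:2}
Let $X$ be quasi-reflexive with the approximation property, and let $Z\subset X^*$ be total. Then there are $S_n\in Z\otimes X$ such that $S_n\to I$ and $\|S_n^*z-z\|\to0$ for $z\in Z$.
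\end{lemma}

\begin{proof}
The space $X^{**}$ is the sum of $X$ and a finite-dimensional space, so (F2) provides operators $W_n$. The annihilator $Z^\perp\subset X^{**}$ meets $X$ only in $0$. It therefore has a finite basis $\Phi_1,\dots,\Phi_r$, possibly empty, and $\overline Z=\bigcap_j\ker\Phi_j$.

The coefficient of $\Phi_j$ is a bounded functional on $X\oplus Z^\perp$. Let $(x_k)$ be dense in $X$. By Helly's theorem there are uniformly bounded $\psi_{j,n}\in X^*$ with $\Phi_i(\psi_{j,n})=\delta_{ij}$ and $\psi_{j,n}(x_k)=0$ for $k\le n$. Note that $W_n^{**}\Phi_j\in X$, and put
\[ S_n=W_n-\sum_j\psi_{j,n}\otimes W_n^{**}\Phi_j,\qquad
S_n^*\phi=W_n^*\phi-\sum_j\Phi_j(W_n^*\phi)\psi_{j,n}. \]
Then $S_n\to I$ and $\Ran S_n^*\subset\overline Z$. For $z\in Z$ one has $\Phi_j(W_n^*z)\to0$, so $S_n^*z\to z$. A perturbation of norm less than $1/n$ moves $S_n$ from $\overline Z\otimes X$ into $Z\otimes X$.
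\end{proof}

\begin{lemma}\label{L:3}
Let $A$ be admissible, and let $X$ have an FDD with $P_n\in\Ran A^*\otimes X$. Then there is a preconditioner such that $B=\beta_kI$ on $Q_kX$, where $1\ge\beta_1>\beta_2>\dots>0$. For this preconditioner both \eqref{e1.2} and \eqref{e1.3} are justified.
\end{lemma}

\begin{proof}
Write $P_n=\sum_jA^*g_j\otimes x_j$ and put $R_n=\sum_jg_j\otimes x_j$. Then $R_n:Y\to X$ is bounded, and $R_nA=P_n$ on $D(A)$. Choose $\eps_n>0$ with $\sum\eps_n(1+\|R_n\|)\le1$, and let
\[ M=\sum_n\eps_nR_n,\qquad B=\sum_n\eps_nP_n,\qquad \beta_k=\sum_{n\ge k}\eps_n. \]
Each of the operators $e^{-tB}$ and $(I-B)^n$ multiplies $Q_kX$ by a number $m_k\in[0,1]$ which is monotone in $k$. For $x\in P_NX$,
\[ \sum_{k\le N}m_kQ_kx=m_Nx+\sum_{k<N}(m_k-m_{k+1})P_kx. \]
So these operators have norm at most $1+\sup\|P_k\|$. They tend to zero on every $Q_kX$, and hence on $X$.
\end{proof}

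For the converse, call $A:X\to\ell^2$ a \emph{test operator} if
\begin{equation}\label{e2.1}
Ax=(\eps_j\phi_j(x))_{j\ge1},\qquad \sum_{j>d}\eps_j\le d^{-J_d-1}\quad(d\ge1),\qquad J_d=2^{d^3},
\end{equation}
where $\eps_j>0$, $\|\phi_j\|\le1$, and the $\phi_j$ separate points. A test operator is compact and injective. Since $X$ is separable, the $\phi_j$ can be chosen in any given total subspace.

\begin{lemma}\label{L:4}
Let $A$ be a test operator and $B=MA$. Suppose that
\begin{equation}\label{e2.2}
\|\lambda(\lambda+B)^{-1}\|\le K\quad(\lambda>0),\qquad
T_\lambda:=B(\lambda+B)^{-1}\to I\quad(\lambda\to0).
\end{equation}
Then $\Ran A^*$ is norming. Moreover, there are $\lambda_d\to0$ and finite-rank projections $\Pi_d$ with $\|\Pi_d-T_{\lambda_d}\|\to0$. Each $\Pi_d$ is a norm limit of polynomials in $T_{\lambda_d}$.
\end{lemma}

\begin{proof}
Since $T_\lambda=(\lambda+B)^{-1}MA$, the functionals $T_\lambda^*\phi$ lie in $\Ran A^*$. They have norm at most $(K+1)\|\phi\|$ and converge weak$^*$ to $\phi$. This gives \eqref{e1.6}.

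Let $A_d$ retain the first $d$ coordinates of $A$, and let $B_d=MA_d$. For $\lambda$ in the set $\Lambda_d=\{d^{-j}:1\le j\le J_d\}$ one has
\[ \|(B-B_d)(\lambda+B)^{-1}\|\le K\|M\|/d. \]
Hence, for large $d$, the operators $T_{\lambda,d}=B_d(\lambda+B_d)^{-1}$ exist, have norm at most $K+2$, and satisfy $\|T_{\lambda,d}-T_\lambda\|=O(1/d)$ uniformly in $\lambda\in\Lambda_d$.

These operators vanish on $\ker B_d$ and take values in $\Ran B_d$. So they lie in a space of real dimension at most $2d^2$. By comparison of volumes, a $1/d$-separated subset of the ball of radius $K+2$ in this space has at most $(1+2d(K+2))^{2d^2}$ points. For large $d$ this is less than $J_d$. Thus there are $\lambda>\mu$ in $\Lambda_d$ with $\|T_\lambda-T_\mu\|=O(1/d)$. Since $\mu\le\lambda/d$, the identity
\[ T_\lambda-T_\lambda^2=\mu(\lambda+B)^{-1}T_\mu+T_\lambda(T_\mu-T_\lambda) \]
shows that $\|T_\lambda-T_\lambda^2\|=O(1/d)$. Put $\lambda_d=\lambda$ and, using the binomial series,
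\[ \Pi_d=\tfrac12I+(T_\lambda-\tfrac12I)\bigl(I+4(T_\lambda^2-T_\lambda)\bigr)^{-1/2}. \]
Then $(\Pi_d-\frac12I)^2=\frac14I$, so $\Pi_d$ is a projection, and $\|\Pi_d-T_\lambda\|=O(1/d)$. It is a norm limit of polynomials without constant term in the compact operator $T_\lambda$. Hence it has finite rank.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:1}]
Assume (c). Since $A$ is closed, densely defined and injective, $Z=\Ran A^*$ is total. Apply Lemma \ref{L:2}, then Lemma \ref{L:1} with $T_n=S_n$, and then Lemma \ref{L:3}. This gives (a). Clearly (a) implies (b).

Assume (b). If $e^{-tB}\to0$, then this semigroup is bounded, and
\[ \lambda(\lambda+B)^{-1}=\lambda\int_0^\infty e^{-\lambda t}e^{-tB}\,dt \]
yields \eqref{e2.2}. So Lemma \ref{L:4} applies to every test operator. If $X$ were not quasi-reflexive, we could take the $\phi_j$ in the subspace from (F1). That subspace would contain $\Ran A^*$, which is norming, a contradiction.

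Lemma \ref{L:4} also gives finite-rank projections $\Pi_d\to I$. In particular $X$ has the approximation property. Lemmas \ref{L:2} and \ref{L:1} with $Z=X^*$ now produce an FDD.
\end{proof}

\begin{remark}\label{R:1}
A justified method \eqref{e1.2} is stable. If $u_\delta(t)$ corresponds to the data $f_\delta$, then
\[ \|u_\delta(t)-u(t)\|\le t\delta\|M\|\sup_{s\ge0}\|e^{-sB}\|. \]
So $u_\delta(t_\delta)\to y$ whenever $t_\delta\to\infty$ and $\delta t_\delta\to0$. The same holds for \eqref{e1.3}, with $n$ in place of $t$.
\end{remark}

\begin{remark}
Injectivity cannot be dropped. If the solution of \eqref{e1.2} with $f=0$ converges to an element of $\ker A$ for every $u_0$, then $\lim e^{-tB}$ is a bounded projection onto $\ker A$. Such a projection need not exist.
\end{remark}

\section{Second version of the DSM}\label{S:3}

In \cite{R}, method \eqref{e1.4} is applied after the equation has been made selfadjoint. The Banach space counterpart of selfadjointness, up to an equivalent norm, is
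\begin{equation}\label{e3.1} \sup_{t\in\mathbb R}\|e^{itB}\|<\infty. \end{equation}
Under this condition the solution $u_a(t)$ of \eqref{e1.4} tends to $B(B+ia)^{-1}y$ as $t\to\infty$. Call a preconditioner a \emph{symmetrizer} if \eqref{e3.1} holds and
\begin{equation}\label{e3.2}
\lim_{a\to0}\lim_{t\to\infty}u_a(t)=y\qquad\text{for all }y\in D(A).
\end{equation}

\begin{theorem}\label{T:2}
The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $Y$, every admissible $A$ has a symmetrizer.
\item[(b)] Every compact injective $A:X\to\ell^2$ has a symmetrizer.
\item[(c)] $X$ is reflexive and has an unconditional FDD.
\end{itemize}
\end{theorem}

For example, $L^p(0,1)$, $1<p<\infty$, satisfies (c), because the Haar basis is unconditional. The James space satisfies condition (c) of Theorem \ref{T:1} but not that of Theorem \ref{T:2}.

\begin{proof}[Proof of Theorem \ref{T:2}]
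Assume (c). The total subspace $Z=\Ran A^*$ is dense in $X^*$, by reflexivity. We use the usual small perturbation argument. Choose $\widetilde Q_k\in Z\otimes X$ with range in $Q_kX$ and $\sum\|\widetilde Q_k-Q_k\|<1$. The operator $G=I+\sum(\widetilde Q_k-Q_k)$ is invertible, and $Q_kG=\widetilde Q_k$. So the projections $G^{-1}P_nG$ form an unconditional FDD and belong to $Z\otimes X$.

Apply Lemma \ref{L:3} to this FDD. The operator $e^{itB}$ multiplies each block by a number of modulus one, so \eqref{e3.1} holds. The operators $B(B+ia)^{-1}$ are therefore uniformly bounded. They tend to the identity on each block, which gives \eqref{e3.2}. Thus (c) implies (a), and clearly (a) implies (b).

Assume (b), and let $M$ be a symmetrizer of a test operator. Put $T_a=B(B+ia)^{-1}$, so that
\[ I-T_a=a(a-iB)^{-1}=a\int_0^\infty e^{-at}e^{itB}\,dt. \]
Then $-iB=(-iM)A$ satisfies \eqref{e2.2}. As in the proof of Theorem \ref{T:1}, $X$ is quasi-reflexive. So $X^{**}$ is separable, and $X$ contains neither $c_0$ nor $\ell^1$. By (F3), it remains to construct an unconditional FDD.

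Fix a test operator and its symmetrizer. Pass to the equivalent norm $\sup_t\|e^{itB}x\|$, in which every $e^{itB}$ is an isometry. Let $\lambda_d$ and $\Pi_d$ be given by Lemma \ref{L:4}.

For real $\gamma\ne0$ the operator
\begin{equation}\label{e3.3}
a\int_0^\infty e^{-at}e^{-i\gamma t}e^{itB}\,dt=ia(B-\gamma+ia)^{-1}
\end{equation}
has norm at most $1$. Since $B$ is compact, its resolvent has at most a simple pole at $\gamma$. So, as $a\to0$, the operator \eqref{e3.3} converges \emph{in norm} to the spectral projection $E_\gamma$ onto $\ker(B-\gamma)$. Here $E_\gamma=0$ if $\gamma$ is not an eigenvalue.

The finite-dimensional space $\Ran\Pi_d$ is invariant under the isometries $e^{itB}$. It is therefore spanned by eigenvectors of $B$ with real eigenvalues. These eigenvalues are nonzero, because $T_a\to I$. Since $\Pi_d\to I$, the eigenvectors span a dense subspace of $X$. On each eigenspace $\Pi_d$ acts as a scalar, which must be $0$ or $1$. Consequently
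\[ \Pi_d=\sum_{\gamma\in\sigma_d}E_\gamma, \]
where $\sigma_d$ is a finite set of eigenvalues, and every eigenvalue lies in $\sigma_d$ for all large $d$.

We claim the following. For each finite set $\sigma$ of eigenvalues and each $\eta>0$ there is a finite sum $S=\sum s_\gamma E_\gamma$, with $s_\gamma=1$ on $\sigma$, such that
\begin{equation}\label{e3.4}
\|I-\Pi_d+S\|\le1+\eta\qquad\text{for all large }d.
\end{equation}
Indeed, there is a nonnegative trigonometric polynomial $k(t)=\sum c_\gamma e^{-i\gamma t}$ with $c_0=1$ and with $c_\gamma$ as close to $1$ as we wish for $\gamma\in\sigma$ (a Bochner--Fej\'er kernel, see \cite[VI.5]{Ka}). By \eqref{e3.3}, as $a\to0$,
\[ a\int_0^\infty e^{-at}k(t)e^{itB}\,dt=I-T_a+\sum_{\gamma\ne0}c_\gamma E_\gamma+o(1) \]
in norm. The norm of the left side is at most $a\int_0^\infty e^{-at}k(t)\,dt$, which tends to $1$. Take $a=\lambda_d$ and replace $c_\gamma$ by $1$ for $\gamma\in\sigma$. This gives \eqref{e3.4}.

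Now choose $d_1<d_2<\cdots$ inductively. Given $d_k$, let $S_k$ correspond to $\sigma=\sigma_{d_k}$ and $\eta=2^{-k}$. Take $d_{k+1}$ so large that \eqref{e3.4} holds for $S_k$ whenever $d\ge d_{k+1}$, and that $\sigma_{d_{k+1}}$ contains all eigenvalues occurring in $S_k$. The sets $\sigma_{d_k}$ increase, so $P_k=\Pi_{d_k}$ is an FDD. Put
\[ D_k=P_{k+1}-S_k,\qquad D_k'=P_{k+2}-S_k. \]
Both are combinations of the $E_\gamma$ with $\gamma\in\sigma_{d_{k+2}}\setminus\sigma_{d_k}$, and both $I-D_k$ and $I-D_k'$ have norm at most $1+2^{-k}$.

We finish with a product argument in the manner of Casazza and Kalton \cite{CK}. Let $J$ be a finite set of indices of the same parity. The $D_k$, $k\in J$, annihilate each other, so
\[ \Bigl\|I-\sum_{k\in J}D_k\Bigr\|=\Bigl\|\prod_{k\in J}(I-D_k)\Bigr\|\le e. \]
The same holds for the $D_k'$. Since $D_k'-D_k=Q_{k+2}$, we obtain $\|\sum_{k\in J}Q_{k+2}\|\le4e$ for every finite set $J$. The FDD is unconditional.
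\end{proof}

\begin{remark}
The symmetrizer constructed above also works with variable damping. Let $0<a(t)\searrow0$, $\dot a+a^2\in L^1$ and $\int_0^\infty a\,dt=\infty$, as in \cite[(3.1)]{R}. Then
\[ y-u(t)=e^{-\int_0^ta}e^{itB}y+\int_0^ta(s)e^{-\int_s^ta}e^{i(t-s)B}y\,ds. \]
By \eqref{e3.1}, the operators applied to $y$ are uniformly bounded. By the scalar relation \cite[(3.9)]{R}, they tend to zero on each block. Hence $u(t)\to y$.
\end{remark}

\section{DSM in the spaces $C(\Omega)$ and $L^1$}\label{S:4}

These spaces are not quasi-reflexive, so some equations in them cannot be solved stably by any method. Equation \eqref{e1.1} is \emph{regularizable} if there are maps $G_\delta:Y\to X$, not necessarily linear or continuous, such that for every $y$
\[ \sup\{\|G_\delta(f_\delta)-y\|:\ \|f_\delta-Ay\|\le\delta\}\to0\qquad(\delta\to0). \]
For bounded injective $A$ on a separable space, this holds if and only if $\Ran A^*$ is norming \cite{VPP}, \cite{O}.

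\begin{theorem}\label{T:3}
Let $\Omega$ be an infinite compact metric space, and let $A:C(\Omega)\to Y$ be bounded and injective. Equation \eqref{e1.1} is regularizable if and only if there is a preconditioner for which \eqref{e1.2} and \eqref{e1.3} are justified.
\end{theorem}

For instance, let $A$ be the restriction to $C[0,1]$ of a bounded injective operator on $L^2(0,1)$. Then $\Ran A^*$ is dense in $L^2$, hence in $L^1$, and so is norming. Thus one fixed iteration \eqref{e1.3} converges uniformly for every continuous solution.

\begin{proof}[Proof of Theorem \ref{T:3}]
Sufficiency follows from Remark \ref{R:1}. Conversely, let $X=C(\Omega)$ and let $Z=\Ran A^*$ be norming. We construct a subspace $Z_0\subset Z$ to which Lemma \ref{L:1} applies. Lemma \ref{L:3} then completes the proof.

The nonreflexive space $X$ embeds in $Z^*$, so the unit ball of $Z$ is not relatively weakly compact. By Grothendieck's criterion \cite{G}, there are $\eta>0$, measures $\mu_k$ in this ball, and disjoint open sets $O_k$ with $|\mu_k(O_k)|>\eta$. Choose $\psi_k\in X$ supported in $O_k$, with $\|\psi_k\|\le1$ and $|\mu_k(\psi_k)|>\eta$. By Rosenthal's lemma \cite[Chapter VII]{D}, we may pass to a subsequence along which $\sum_{j\ne k}|\mu_k(\psi_j)|\le\eta/8$. We may also assume that $\mu_k$ converges weak$^*$.

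Let $w_k$ be a suitable multiple of $\mu_{2k}-\mu_{2k+1}$, and rename $\psi_{2k}$ as $\psi_k$. We obtain a bounded sequence $w_k\in Z$ with
\[ w_k\to0\ \text{weak}^*,\qquad w_k(\psi_k)=1,\qquad\sum_{j\ne k}|w_k(\psi_j)|\le\tfrac12. \]
Let $(\zeta_k)$ run through a countable weak$^*$ dense subset of the unit ball of $Z$, taking each value infinitely often. Put
\[ z_k=w_k+\tfrac14\zeta_k,\qquad Z_0=\spn\{z_k\}. \]
Since $w_k(x)\to0$, one has $\sup_k|z_k(x)|\ge\frac14\sup_k|\zeta_k(x)|$. So $Z_0$ is norming, with some constant $c$.

The $\psi_j$ have disjoint supports, so $\sum_j|\zeta_k(\psi_j)|\le1$. Therefore the matrix $\Gamma_n=(z_k(\psi_j))_{k,j\le n}$ satisfies $\|\Gamma_n-I\|\le\frac34$ on $\ell^\infty_n$. Define
\[ T_nx=\sum_{j\le n}b_j\psi_j,\qquad b=\Gamma_n^{-1}(z_k(x))_{k\le n}. \]
Then $T_n\in Z_0\otimes X$, $\|T_n\|\le4\sup\|z_k\|$, and $T_n^*z_k=z_k$ for $k\le n$.

The remaining step is classical. Take finer and finer finite partitions of unity $(\varphi_i)$, with points $t_i$ such that $\varphi_i(t_i)=1$. They give projections $\Pi_nx=\sum_ix(t_i)\varphi_i$ with $\Pi_n\to I$. Let $(x_k)$ be dense in $X$. By \eqref{e1.6} and the separation theorem, there is $z_i'\in Z_0$ with $\|z_i'\|\le2c$ and $z_i'(x_k)=x_k(t_i)$ for $k\le n$. The operators $S_n=\sum_iz_i'\otimes\varphi_i$ satisfy $\|S_n\|\le2c$ and $S_nx_k=\Pi_nx_k$ for $k\le n$. So $S_n\to I$, and all hypotheses of Lemma \ref{L:1} hold.
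\end{proof}

In $L^1$, by contrast, dependence on time can be indispensable.

\begin{theorem}\label{T:4}
There is a compact injective $A:L^1(0,1)\to\ell^2$ such that \eqref{e1.5} is justified for some family $R(t)$, while neither \eqref{e1.2} nor \eqref{e1.3} is justified for any $M$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:4}]
Let $P_n$ be the conditional expectation onto the space $E_n\subset L^1$ of dyadic step functions of order $n$. Let $W$ be the $c_0$-sum of the $E_n$. Every separable Banach space is isometric to a quotient of $L^1$. Let $q=(q_n):L^1\to W$ be such a quotient map, so that $q^*$ is an isometry.

Put $G_n=P_n+2q_n:L^1\to E_n$. Then $G_nx\to x$ for every $x$. The space $W^*$ is the $\ell^1$-sum of the $E_n^*$. The operator
\[ \Theta:W^*\to L^\infty,\qquad \Theta w=\sum_nG_n^*w_n=\sum_nP_n^*w_n+2q^*w, \]
satisfies $\|w\|\le\|\Theta w\|\le3\|w\|$.

Identify $\ell^2$ with the Hilbert sum of the $E_n$, taken with their $L^2$ norms. Let $Ax=(4^{-n}G_nx)_n$. This operator is compact and injective, and $\Ran A^*\subset\Ran\Theta$. Define $R(0)=0$ and $R(n)f=4^nf_n$ for $n\ge1$, and interpolate linearly. Then $R(t)Ay\to y$, so \eqref{e1.5} is justified.

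Suppose \eqref{e1.2} is justified for some $M$. Then \eqref{e2.2} holds, and
\[ \Ran T_\lambda^*\subset Z_0:=\overline{\Ran B^*}\subset\Ran\Theta. \]
As in Lemma \ref{L:4}, $Z_0$ is norming. Define a bounded operator $H:L^\infty\to W^*$ as the pointwise weak$^*$ limit of $\Theta^{-1}T_{1/n}^*$ along a free ultrafilter. Since $B-BT_\lambda=\lambda T_\lambda\to0$ in norm, $\Theta H$ is the identity on $Z_0$.

Every operator from $L^\infty$ into a separable space is weakly compact \cite{G}. Hence $Z_0$ is reflexive. But $L^1$ embeds in $Z_0^*$, a contradiction. So \eqref{e1.2} is not justified, and neither is \eqref{e1.3}.
\end{proof}

\begin{remark}
Every admissible equation in $X$ can be solved by some method \eqref{e1.5} if and only if $X$ is quasi-reflexive and has the approximation property. Sufficiency follows from Lemma \ref{L:2}. For necessity, take $u_0=0$ and a test operator. Then $u(n)=L_nAy$ with $L_nA\to I$, so $\Ran A^*$ is norming, and each $L_nA$ is a norm limit of finite-rank operators. This statement belongs to the circle of results in \cite{VP}, \cite{MP} and is included only for comparison.
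\end{remark}

\section{A criterion for the discrepancy principle}\label{S:5}

From now on $A$ is bounded and injective. A \emph{linear method} is a norm-continuous family of bounded linear operators $R(t):Y\to X$, $t\ge0$, with $R(0)=0$ and $R(t)A\to I$ as $t\to\infty$. The solution operator of any justified DSM \eqref{e1.2} or \eqref{e1.5} with $u_0=0$ is such a family. Put
\[ U(t)=I-R(t)A,\qquad V(t)=I-AR(t), \]
so that $V(t)A=AU(t)$. The discrepancy equation is
\begin{equation}\label{e5.1} \|AR(t)f_\delta-f_\delta\|=C\delta. \end{equation}

We say that the method \emph{obeys the discrepancy principle} if there is $C>1$ with the following property. For every $y\ne0$ and $\eps>0$, if $\delta$ is small enough and $\|f_\delta-Ay\|\le\delta$, then \eqref{e5.1} has a root, and every root satisfies $\|R(t)f_\delta-y\|\le\eps$. When the root is unique, as in \cite{R}, this is the usual notion.

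\emph{Which linear methods obey the discrepancy principle, and for which equations do such methods exist?}

\begin{theorem}\label{T:5}
Let $A$ be bounded and injective, with $A^{-1}$ unbounded.

(i) A linear method obeys the discrepancy principle if and only if
\begin{equation}\label{e5.2}
v:=\sup_t\|V(t)\|<\infty,\qquad \lim_{t\to\infty}\|R(t)\|\,\|AU(t)y\|=0\quad(y\in X).
\end{equation}
In this case every $C>v$ can be used.

(ii) Such a method exists if and only if there are operators $L_n:Y\to X$ and a constant $K$ such that $L_nA\to I$ and
\begin{equation}\label{e5.3}
\|L_n\|\le K2^n,\quad\|A-AL_nA\|\le K2^{-n},\quad\|L_nA\|\le K,\quad\|AL_n\|\le K.
\end{equation}
\end{theorem}

In interpolation theory, estimates \eqref{e5.3} are known as Peetre's quasi-linearizability condition \cite[1.8.4]{T}. The sufficiency of \eqref{e5.2} is the standard argument, cf.\ \cite{PH}, and does not use the unboundedness of $A^{-1}$. The main point is the necessity.

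\begin{proof}[Proof of Theorem \ref{T:5}]
(i) Assume \eqref{e5.2}, and let $C>v$. For small $\delta$ the discrepancy exceeds $C\delta$ at $t=0$, and its upper limit at infinity is at most $v\delta$. So a root exists. At any root,
\[ (C-v)\delta\le\|AU(t)y\|\le(C+v)\delta,\qquad
\|R(t)f_\delta-y\|\le\|U(t)y\|+\delta\|R(t)\|. \]
Take $\delta_k\to0$ and corresponding roots $t_k$. We may assume $t_k\to t_*\le\infty$. If $t_*=\infty$, the error tends to zero by \eqref{e5.2}. If $t_*<\infty$, then $AU(t_*)y=0$. Hence $U(t_*)y=0$, and again the error tends to zero.

Conversely, let the method obey the principle. Suppose $\|V(t_k)\|\to\infty$, which forces $t_k\to\infty$. Fix $y\ne0$, and fix $\delta$ small enough for $\eps=1$. Choose $h$ with $\|h\|=2$ and $\|Ah\|\le\delta/2$, and put $g=A(y+h)$. Then $V(t_k)g\to0$. Choose $e_k$ with $\|e_k\|=\delta/2$ and $\|V(t_k)e_k\|\to\infty$.

For large $k$ there are $s_-\in(-1,0)$ and $s_+\in(0,1)$ such that
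\[ \|V(t_k)(g+s_\pm e_k)\|=C\delta. \]
Both elements $g+s_\pm e_k$ are within $\delta$ of $Ay$, and $t_k$ is a root for both. So $\|R(t_k)(g+s_\pm e_k)-y\|\le1$. By convexity $\|R(t_k)g-y\|\le1$. In the limit $\|h\|\le1$, a contradiction. Thus $v<\infty$.

Now fix $y\ne0$, and put $r(t)=\|AU(t)y\|$, which tends to zero. When $r(t)>0$, choose $e$ with
\[ \|e\|=\frac{r(t)}{C+v},\qquad\|R(t)e\|\ge\tfrac12\|R(t)\|\,\|e\|, \]
and define $\delta=\|V(t)(Ay+e)\|/C$. Then $\|e\|\le\delta\le2r(t)$, and $t$ is a root of \eqref{e5.1} for $f_\delta=Ay+e$. Therefore $R(t)(Ay+e)\to y$ as $t\to\infty$. Hence $R(t)e\to0$, which is the second condition in \eqref{e5.2}.

(ii) Let \eqref{e5.2} hold. The continuous function $\|R(t)\|$ is unbounded, since $A^{-1}$ is unbounded. Choose $t_n$ with $\|R(t_n)\|=2^n$, so that $t_n\to\infty$. By the Banach--Steinhaus theorem, $L_n=R(t_n)$ satisfies \eqref{e5.3}.

Conversely, let $L(0)=0$ and $L(n)=L_n$ for $n\ge1$, and interpolate linearly. Estimates \eqref{e5.3} persist, with $t$ in place of $n$ and a larger constant. Put $R=2L-LAL$. Then $V=(I-AL)^2$ is bounded, $U=(I-LA)^2\to0$, and
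\[ \|R(t)\|\,\|AU(t)y\|\le K'\|y-L(t)Ay\|\to0. \qedhere \]
\end{proof}

\begin{remark}
Theorem \ref{T:5} does not cover rules which select one of several roots. For the most common such rule one can say the following. Let \eqref{e1.2} be justified, with $u_0=0$ and $v<\infty$, and stop at the first time $\tau$ at which the discrepancy is at most $C\delta$. Suppose that $\tau$ is always finite and $\|R(\tau)f_\delta\|\le K\|y\|$, in analogy with \cite[(1.17)]{R}. Then \eqref{e5.3} still follows.

Indeed, here $V(t)=e^{-tAM}$. Fix $t$ and $y\ne0$, put $\delta=\|AU(t)y\|/(v(C+2))$, and let $g=Ay+e$ with $\|e\|\le\delta/v$. For $s\le t$ one has $\|V(s)g\|\ge(C+1)\delta$, so $\tau>t$. The element $V(t)g$ is within $\delta$ of $AU(t)y$, and its stopping time is $\tau-t$. From $R(t)g=R(\tau)g-R(\tau-t)V(t)g$ we get $\|R(t)g\|\le K'\|y\|$. Hence $\|R(t)\|\,\|AU(t)\|$ is bounded, and one chooses $L_n$ as in (ii).
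\end{remark}

\section{Discrepancy principle for all equations characterizes Hilbert spaces}\label{S:6}

\begin{theorem}\label{T:6}
Let $X$ and $Y$ be separable and infinite-dimensional. With the discrepancy principle understood as in Section \ref{S:5}, the following statements are equivalent.
\begin{itemize}
\item[(a)] Every bounded injective $A:X\to Y$ has a justified DSM \eqref{e1.2} obeying the discrepancy principle.
\item[(b)] Every compact injective $A:X\to Y$ has a linear method obeying the discrepancy principle.
\item[(c)] Both $X$ and $Y$ are isomorphic to Hilbert spaces.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:6}]
Assume (c). Conditions \eqref{e5.2} are not affected by passing to equivalent norms, so we may use Hilbert norms and take $M=A^*$. By the spectral theorem, $U(t)=e^{-tA^*A}\to0$ and
\[ \|V(t)\|\le1,\qquad\|R(t)\|\le\sqrt t,\qquad\sqrt t\,\|AU(t)y\|\le\|U(t/2)y\|. \]
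This gives (a), and (a) implies (b).

Assume (b). Let $\phi_j\in X^*$ and $y_j\in Y$ be arbitrary linearly independent sequences of unit vectors, with the $\phi_j$ separating points. Put
\[ F_n=\spn\{\phi_1,\dots,\phi_n\},\qquad E_n=\spn\{y_1,\dots,y_n\}. \]
We claim that $F_n\subset X^*$ and $E_n\subset Y$ are ranges of uniformly bounded projections.

Define $A=\sum_j\eps_j\phi_j\otimes y_j$ inductively. Once $\eps_1,\dots,\eps_n>0$ are chosen, let $A_n$ be the $n$-th partial sum. Then $\Ran A_n=E_n$ and $\Ran A_n^*=F_n$. Choose a bounded $G_n:Y\to X$ with $A_nG_nA_n=A_n$, and an integer $k_n\ge1$ with $2^{-k_n}\|G_n\|\le1/n$. Take the later $\eps_j$ so small that
\[ \|A-A_n\|\le2^{-k_n},\qquad \sum_j\eps_j<\infty. \]
We have
\begin{equation}\label{e6.1}
g=A_nG_ng\quad(g\in E_n),\qquad \phi=\phi\circ G_nA_n\quad(\phi\in F_n).
\end{equation}
The operator $A$ is compact. If $Ax=0$ and $n\ge j$, then $|\phi_j(x)|=|\phi_j(G_n(A_n-A)x)|\le\|x\|/n$. So $A$ is injective.

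By Theorem \ref{T:5} there are operators satisfying \eqref{e5.3}. Put $L=L_{k_n}$. Then $\|A_nL\|\le2K$ and $\|LA_n\|\le2K$. The identity
\[ A_n-A_nLA_n=(A-ALA)-(A-A_n)+(A-A_n)LA+A_nL(A-A_n) \]
gives $\|A_n-A_nLA_n\|\le(4K+1)2^{-k_n}$.

By \eqref{e6.1}, the operator $A_nL:Y\to E_n$ differs from the identity on $E_n$ by at most $(4K+1)/n$. The same is true of $(LA_n)^*:X^*\to F_n$ on $F_n$. For large $n$, compose each operator with the inverse of its restriction. This yields projections onto $E_n$ and $F_n$ of norm at most $4K$, and proves the claim.

Now let $W$ be a Banach space not isomorphic to a Hilbert space, and let $F\subset W$ be finite-dimensional. Write $W=F\oplus W_0$, and let $\pi$ be the projection onto $W_0$ along $F$. Given $N$, (F4) provides a finite-dimensional $F'\subset W_0$ such that every projection of $W_0$ onto $F'$ has norm greater than $N\|\pi\|$. If $P$ projects $W$ onto $F\oplus F'$, then $\pi P$ projects $W_0$ onto $F'$. Hence $\|P\|>N$.

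If $Y$ is not isomorphic to a Hilbert space, repeated enlargements of this kind produce a sequence $(y_j)$ contradicting the claim. If $X$ is not, then neither is $X^*$. We construct $(\phi_j)$ in the same way, adjoining between the enlargements the successive terms of a sequence that separates points. Again the claim is contradicted. So (c) holds.
\end{proof}

\section{Discrepancy principle for the backward heat equation}\label{S:7}

The operator in Section \ref{S:6} was built for the purpose. The same obstruction occurs in a classical problem.

\begin{theorem}\label{T:7}
Let $1<p<\infty$, $X=Y=L^p(\mathbb R^d)$ and $A=e^{\Delta}$. For all such $p$ and $d$ there is a preconditioner for which \eqref{e1.2} and \eqref{e1.3} are justified. A linear method obeying the discrepancy principle of Section \ref{S:5} exists if and only if $d=1$ or $p=2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:7}]
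The operator $A$ is the Fourier multiplier with symbol $\alpha(\xi)=e^{-|\xi|^2}$. It is injective, its range is dense, and its inverse is unbounded. The first assertion follows from Theorem \ref{T:1}.

Let $d=1$ or $p=2$, and take $M=I$, so that $U(t)=V(t)=e^{-tA}$. The symbols $e^{-t\alpha}$ and $t\alpha e^{-t\alpha}$ are bounded uniformly in $t$, and for $d=1$ so are their total variations. On the line, the $L^p$ multiplier norm is at most a constant times the sum of the supremum and the total variation of the symbol (Stechkin's theorem, see \cite[Chapter 3]{Du}). Hence $\|U(t)\|\le K$ and $\|tAU(t)\|\le K$. Since $\Ran A$ is dense, $U(t)\to0$. Also $\|R(t)\|\le Kt$ and $t\|AU(t)y\|\le2K\|U(t/2)y\|$. So \eqref{e5.2} holds.

Conversely, suppose that operators $L_n$ satisfy \eqref{e5.3}. Let $\tau_h$ be translation by $h$. Average $\tau_{-h}L_n\tau_h$ over $h\in\mathbb R^d$ with an invariant mean, in the weak operator sense. This is possible because $L^p$ is reflexive. Since $A$ commutes with translations, the averaged operators still satisfy \eqref{e5.3}.

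They also commute with translations. So they are Fourier multipliers with some symbols $l_n$, and the essential supremum of a symbol is at most the norm of its operator \cite{H}. Put
\[ m_n(\xi)=(l_n\alpha)\bigl(\sqrt{n\ln2}\;\xi\bigr). \]
Multiplier norms are invariant under dilation. By \eqref{e5.3}, the $m_n$ have multiplier norm at most $K$, and almost everywhere
\[ |m_n(\xi)|\le K2^{n(1-|\xi|^2)},\qquad|1-m_n(\xi)|\le K2^{n(|\xi|^2-1)}. \]
Thus $m_n$ converges boundedly and almost everywhere to the indicator function of the unit ball. Testing on Schwartz functions shows that this indicator is an $L^p$ multiplier. By Fefferman's theorem \cite{F}, this is false when $d\ge2$ and $p\ne2$. An application of Theorem \ref{T:5} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B} A. B. Bakushinskii, The problem of constructing linear regularizing algorithms in Banach spaces, USSR Comput. Math. Math. Phys., 13, N1, (1973), 261--270.

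\bibitem{C} P. G. Casazza, Approximation properties, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 271--316.

\bibitem{CK} P. G. Casazza, N. J. Kalton, Notes on approximation properties in separable Banach spaces, London Math. Soc. Lecture Note Ser., 158, (1990), 49--63.

\bibitem{DL} W. J. Davis, J. Lindenstrauss, On total nonnorming subspaces, Proc. Amer. Math. Soc., 31, (1972), 109--111.

\bibitem{D} J. Diestel, Sequences and Series in Banach Spaces, Springer, 1984.

\bibitem{Du} J. Duoandikoetxea, Fourier Analysis, Amer. Math. Soc., 2001.

\bibitem{F} C. Fefferman, The multiplier problem for the ball, Ann. of Math., 94, (1971), 330--336.

\bibitem{G} A. Grothendieck, Sur les applications lin\'eaires faiblement compactes d'espaces du type $C(K)$, Canad. J. Math., 5, (1953), 129--173.

\bibitem{HR} N. S. Hoang, A. G. Ramm, Dynamical systems method for solving linear finite-rank operator equations, arXiv:0803.4022.

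\bibitem{H} L. H\"ormander, Estimates for translation invariant operators in $L^p$ spaces, Acta Math., 104, (1960), 93--140.

\bibitem{JW} Q. Jin, W. Wang, Dual gradient flow for solving linear ill-posed problems in Banach spaces, arXiv:2209.05682.

\bibitem{JRZ} W. B. Johnson, H. P. Rosenthal, M. Zippin, On bases, finite dimensional decompositions and weaker structures in Banach spaces, Israel J. Math., 9, (1971), 488--506.

\bibitem{Ka} Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed., Cambridge Univ. Press, 2004.

\bibitem{LT1} J. Lindenstrauss, L. Tzafriri, On the complemented subspaces problem, Israel J. Math., 9, (1971), 263--269.

\bibitem{LT2} J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, Springer, 1977.

\bibitem{MH} P. Math\'e, B. Hofmann, Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon, arXiv:2606.26730.

\bibitem{Me} L. D. Menikhes, Linear regularizability of mappings inverse to linear operators, Soviet Math. (Iz. VUZ), 23, N12, (1979), 37--40.

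\bibitem{MP} L. D. Menikhes, A. N. Plichko, Conditions for linear and finite-dimensional regularizability of linear inverse problems, Dokl. Akad. Nauk SSSR, 241, N5, (1978), 1027--1030.

\bibitem{O} M. I. Ostrovskii, Weak$^*$ sequential closures in Banach space theory and their applications, arXiv:math/0203139.

\bibitem{PH} R. Plato, U. H\"amarik, On pseudo-optimal parameter choices and stopping rules for regularization methods in Banach spaces, Numer. Funct. Anal. Optim., 17, (1996), 181--195.

\bibitem{R} A. G. Ramm, Dynamical systems method for solving linear ill-posed problems, arXiv:math/0601696.

\bibitem{SLS} F. Sch\"opfer, A. K. Louis, T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, Inverse Problems, 22, (2006), 311--329.

\bibitem{T} H. Triebel, Interpolation Theory, Function Spaces, Differential Operators, North-Holland, 1978.

\bibitem{VPP} V. A. Vinokurov, Yu. I. Petunin, A. N. Plichko, Measurability and regularizability of mappings inverse to continuous linear operators, Mat. Zametki, 26, (1979), 583--591.

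\bibitem{VP} V. A. Vinokurov, A. N. Plichko, On the regularizability of linear inverse problems by linear methods, Dokl. Akad. Nauk SSSR, 229, N5, (1976), 1037--1040.

\end{thebibliography}
\end{document}
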